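\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{algo}{Reconstruction Algorithm}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\CN}{\mathbb{C}}
\newcommand{\RN}{\mathbb{R}}
\newcommand{\uC}{\mathbb{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\trace}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{\bf Phase Retrieval of All Signals\\ from a Fixed Number of Diffraction Patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}
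\maketitle

\begin{abstract}
This paper studies the recovery of a signal in $\CN^N$ from the intensities of its masked $N$-point Fourier transforms.
It gives four explicit masks for which the semidefinite program PhaseLift recovers every signal, with no exceptional set.
For $N\ge9$, no method can do this with three masks.
The same four masks admit a geometrically convergent reconstruction with $\mathcal O(N\log N)$ operations per step.
It is then shown that $24$ masks make PhaseLift stable for all signals at once, with a noise amplification of at most $N^{\mathcal O(\log N)}$.
For any fixed number of masks, the amplification is at least a power of $N$.
\end{abstract}

\section{Introduction}

A detector in the far field of an object records the squared modulus of a Fourier transform.
One such pattern does not determine the object.
A common remedy is to record several patterns, each with a different known mask placed next to the object.
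Every mask costs an exposure, so one wants to know how few masks allow a tractable and stable reconstruction, whatever the object is.

For unrestricted measurement vectors in $\CN^N$, the number of intensities needed for uniqueness is known up to a logarithmic term.
Following \cite{BCE}, it was shown in \cite{CEHV} that $4N-4$ generic vectors determine every signal.
Explicit ensembles of this size appear in \cite{BH,Philipp}, and $4N-\mathcal O(\log N)$ measurements are necessary \cite{HMW,WX}.
It is a stronger requirement that the convex relaxation PhaseLift \cite{CESV,CSV} be exact for every signal.
The smallest ensemble with this property that we know of in the literature has $5N-6$ vectors.
It is due to Kech \cite{Kech}, who built on \cite{Chen}.
It is not given by masks, and its stability constant was left unestimated.

With a bounded number of masks, the guarantees for PhaseLift have had exceptional signals.
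Pohl, Yang and Boche \cite{PYB} constructed two ensembles of $4N-4$ vectors and realized each by four masks.
They proved recovery, both by PhaseLift and by a fast algorithm, outside a hyperplane or a union of hyperplanes.
Their error bounds diverge as the signal approaches this set.
Jaganathan, Eldar and Hassibi \cite{JEH} recover almost all signals by a convex program from five masks, or from two masks with twofold oversampling.
Uniqueness alone is available for all signals: Philipp \cite{Philipp} reconstructs a polynomial algebraically from its modulus and the modulus of its derivative on the unit circle, and four masks supply these data.
For those masks, however, PhaseLift is not exact (Remark~\ref{rem:sign}).

The other line of work lets the number of masks grow with $N$.
PhaseLift recovers a fixed signal with high probability from $\mathcal O(\log^4N)$ random masks \cite{CLS}.
This was lowered to $\mathcal O(\log^2N)$ in \cite{GKK} and recently to $\mathcal O(\log N)$ in \cite{HL}, which is optimal for masks with random erasures.
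These guarantees are not uniform in the signal.
Bandeira, Chen and Mixon \cite{BCM} recover all signals from $\mathcal O(\log N)$ masks by polarization, and they show that their method cannot avoid the logarithm.

Here we remove the exceptional set from the result of \cite{PYB} without adding a mask.
Sec.~\ref{sec:masks} gives four explicit masks whose $4N$ intensities determine every matrix $xx^*$ among all positive semidefinite matrices.
Four is the minimum for $N\ge9$, and $4N$ is below the unstructured count $5N-6$ for $N\ge7$.
The same section gives a reconstruction based on the fast Fourier transform.
Sec.~\ref{sec:stab} shows that the worst-case noise amplification of these masks is $\ee^{\Theta(N)}$.
It then combines them with six Gaussian vectors into $24$ masks for which the amplification is at most $N^{\mathcal O(\log N)}$, also for multidimensional Fourier transforms.
We know of no earlier subexponential bound for all signals and a bounded number of masks.
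Sec.~\ref{sec:sdp} states the resulting guarantees for PhaseLift.

\section{Notations and Preliminary Results}
\label{sec:not}

Let $N\ge2$. Signals are written $x=(x[0],\dots,x[N-1])^{\mathrm T}\in\CN^N$.
The Euclidean and Frobenius norms are denoted by $\|\cdot\|$, and the spectral norm by $\|\cdot\|_\op$.
The letters $C,C_0,C_1,\dots$ denote absolute constants, and $C$ may change from line to line.
The DFT matrix $F$ has the entries $F_{nt}=\ee^{-2\pi\ii nt/N}$.

A family $p=(p_1,\dots,p_M)$ of masks in $\CN^N$ defines the linear map
\[
 \cA_p(X)[m,n]=\big[F\diag(p_m)\,X\,\diag(p_m)^*F^*\big]_{nn},
 \qquad 1\le m\le M,\quad 0\le n<N,
\]
on Hermitian matrices.
The numbers $\cA_p(xx^*)[m,n]=|(F\diag(p_m)x)[n]|^2$ form the $M$ diffraction patterns of $x$.

Let $\cK_N$ be the closed cone of Hermitian $N\times N$ matrices with at most one negative eigenvalue, counted with multiplicity.
By the spectral theorem, every $H\in\cK_N$ has the form
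\begin{equation}\label{eq:dec}
 H=\sum_i q_iq_i^*-xx^*,\qquad x,q_1,q_2,\dots\ \text{mutually orthogonal},
\end{equation}
where zero vectors are allowed.
The \emph{stability constant} of the masks is
\[
 \kappa(p)=\sup_{0\ne H\in\cK_N}\frac{\|H\|_\op}{\|\cA_p(H)\|_\infty}\in(0,\infty].
\]
The following criterion is well known \cite{Chen,Kech}.

\begin{lemma}\label{lem:crit}
The following statements are equivalent.
\begin{enumerate}
\item For every $x\in\CN^N$, the only $X\succeq0$ with $\cA_p(X)=\cA_p(xx^*)$ is $xx^*$.
\item No nonzero $H\in\cK_N$ satisfies $\cA_p(H)=0$.
\item $\kappa(p)<\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $X\succeq0$, then the form $X-xx^*$ is nonnegative on $x^\perp$.
Together with \eqref{eq:dec}, this gives $\cK_N=\{X-xx^*:X\succeq0,\ x\in\CN^N\}$, so the first two statements are equivalent.
The last two are equivalent because $\{H\in\cK_N:\|H\|_\op=1\}$ is compact.
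\end{proof}

As in \cite{BH,Philipp}, we identify vectors with polynomials.
We write $P(z)=\sum_tx[t]z^t$ and $Q_i(z)=\sum_tq_i[t]z^t$, and we put $D=z\,\mathrm d/\mathrm dz$.
Integrals and $L^r$ norms on the unit circle $\uC$ refer to normalized arc length.

Let $\cP$ be the space of real-valued trigonometric polynomials $f=\sum_{|s|<N}f_sz^s$ on $\uC$.
To a Hermitian matrix $H$ we attach four elements of $\cP$:
\begin{align*}
 R&=\sum_{t,u}H_{tu}z^{t-u}, & J&=\sum_{t,u}\frac{t+u}{2}H_{tu}z^{t-u},\\
 K&=\sum_{t,u}tu\,H_{tu}z^{t-u}, & I&=\sum_{t,u}\frac{t-u}{2\ii}H_{tu}z^{t-u}=\frac{DR}{2\ii}.
\end{align*}
They depend linearly on $H$, and $R_0=\trace H$. For $H=xx^*$ they satisfy
\begin{equation}\label{eq:pure}
 R=|P|^2,\qquad J+\ii I=DP\cdot\overline P,\qquad K=|DP|^2.
\end{equation}
In quantum mechanical language, $R$, $J$ and $K$ are a density, a current and a kinetic energy density.
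The identity in the next lemma is the one behind the classical lower bound for the kinetic energy in terms of density and current (see, e.g., \cite{LS}).

\begin{lemma}\label{lem:pos}
Let $H$ be as in \eqref{eq:dec} with $x\ne0$, and let $\lambda=DP/P$.
At every point of $\uC$ where $P\ne0$,
\begin{equation}\label{eq:pos}
 K-2J\re\lambda-2I\im\lambda+|\lambda|^2R=\sum_i|DQ_i-\lambda Q_i|^2.
\end{equation}
Moreover, $\|\re\lambda\|_{L^1}\le N$.
\end{lemma}

\begin{proof}
Expand $\sum_i|DQ_i-\lambda Q_i|^2-|DP-\lambda P|^2$ by means of \eqref{eq:pure}.
The subtracted term is zero, which gives \eqref{eq:pos}.

Next, $\lambda=\sum_az/(z-a)$, where $a$ runs over the fewer than $N$ zeros of $P$, with multiplicity.
For $z\in\uC\setminus\{a\}$,
\[
 \re\frac z{z-a}=\frac12+\frac12\,\frac{1-|a|^2}{|z-a|^2}.
\]
The last fraction vanishes if $|a|=1$. Otherwise it is a Poisson kernel up to sign, and has $L^1$ norm $1$.
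Hence each zero contributes at most $1$ to $\|\re\lambda\|_{L^1}$.
\end{proof}

\section{Masks and Reconstruction}
\label{sec:masks}

Let $\zeta=\ee^{-\ii\pi/N}$ and $0<\varepsilon\le1/(16N^2)$. The four masks are
\begin{equation}\label{eq:masks}
 p_1[t]=1,\qquad p_2[t]=\zeta^t,\qquad p_3[t]=1+\varepsilon t,\qquad p_4[t]=(1-\varepsilon t)\,\zeta^t.
\end{equation}
Masks that are affine in $t$ give access to $DP\cdot\overline P$.
Jaming and Rathmair \cite{JR} used this to prove uniqueness from three continuously sampled patterns.
The point of \eqref{eq:masks} is that $p_3$ and $p_4$ have opposite slopes and sample interlaced grids.
The data then contain the mean of $K$, at the price of a small contamination of $J$.

\subsection{Injectivity}

Define $S:\cP\to\cP$ by
\[
 (Sf)_s=f_{s-N}\quad(0<s<N),\qquad (Sf)_0=0,\qquad (Sf)_s=f_{s+N}\quad(-N<s<0).
\]
Since every coefficient of $f$ is bounded by $\|f\|_{L^1}$, we have
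\begin{equation}\label{eq:S}
 \|f\|_{L^\infty}\le2N\|f\|_{L^1},\qquad \|Sf\|_{L^\infty}\le2N\|f\|_{L^1}.
\end{equation}
Parseval's identity also gives $\|Sf\|_{L^2}\le\|f\|_{L^2}$.

\begin{lemma}\label{lem:data}
For the masks \eqref{eq:masks} and any Hermitian $H$, the quantities
\[
 R,\qquad B:=J+\tfrac\varepsilon2SK,\qquad K_0=\int_\uC K
\]
are linear functions of $\cA_p(H)$, computable in $\mathcal O(N\log N)$ operations.
With $\eta=\|\cA_p(H)\|_\infty$, they satisfy
$|R_s|\le\eta$, $|B_s|\le\eta/\varepsilon$ and $|K_0|\le2\eta/\varepsilon^2$.
\end{lemma}

\begin{proof}
Give the $n$th sample of $p_1$ and $p_3$ the index $k=2n$, and that of $p_2$ and $p_4$ the index $k=2n+1$.
For $H=xx^*$ the data are $|P(\zeta^k)|^2$ and $|(P+(-1)^k\varepsilon DP)(\zeta^k)|^2$.
By linearity, the data of a general $H$ are
\[
 b_k=R(\zeta^k),\qquad b_k'=\big(R+2(-1)^k\varepsilon J+\varepsilon^2K\big)(\zeta^k),\qquad 0\le k<2N.
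\]
Since $\zeta^{kN}=(-1)^k$,
\[
 y_k:=\frac{(-1)^k}{2\varepsilon}(b_k'-b_k)=J(\zeta^k)+\frac\varepsilon2\,\zeta^{kN}K(\zeta^k).
\]
For $|s|<N$ it follows that
\[
 \frac1{2N}\sum_kb_k\zeta^{-ks}=R_s,\qquad \frac1{2N}\sum_ky_k\zeta^{-ks}=B_s.
\]
For $s=N$ the second sum equals $\varepsilon K_0/2$.
The bounds follow from $|b_k|\le\eta$ and $|y_k|\le\eta/\varepsilon$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $N\ge2$ and let $p$ be the four masks \eqref{eq:masks}.
For every $x\in\CN^N$, the only positive semidefinite $X$ with $\cA_p(X)=\cA_p(xx^*)$ is $X=xx^*$.
In particular, the four diffraction patterns determine every signal up to a unimodular factor.

For $N\ge9$, no three masks determine every signal up to a unimodular factor.
\end{theorem}

\begin{proof}
We verify the second statement of Lemma~\ref{lem:crit}.
Let $H$ be as in \eqref{eq:dec} with $\cA_p(H)=0$.
Lemma~\ref{lem:data} gives
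\[
 R=I=0,\qquad J=-\tfrac\varepsilon2SK,\qquad \int_\uC K=0.
\]
By \eqref{eq:S}, $\|J\|_{L^\infty}\le\varepsilon N\|K\|_{L^1}$.

Suppose that $x\ne0$. Then \eqref{eq:pos} gives $K\ge2J\re\lambda$ almost everywhere.
Write $K_-=\max(-K,0)$. Since $K$ has mean zero,
\[
 \|K\|_{L^1}=2\int_\uC K_-\le4\|\re\lambda\|_{L^1}\|J\|_{L^\infty}
 \le4\varepsilon N^2\|K\|_{L^1}\le\tfrac14\|K\|_{L^1}.
\]
Thus $K=J=0$, and the right side of \eqref{eq:pos} vanishes.
This means that $D(Q_i/P)=0$, so each $q_i$ is a multiple of $x$.
As $q_i\perp x$, all $q_i$ are zero. But then $R=-|P|^2\ne0$, a contradiction.
Hence $x=0$. Now $H\succeq0$ and $\trace H=R_0=0$, so $H=0$.

For the last statement we use the lower bound of Wang and Xu \cite{WX}:
if $N>4$ and $L$ Hermitian forms determine every vector in $\CN^N$ up to a unimodular factor, then $L\ge4N-2-2\alpha$, where $\alpha$ is the number of ones in the binary expansion of $N-1$.
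Since $\alpha\le\log_2N$, this bound exceeds $3N$ for $N\ge9$.
\end{proof}

That counting bounds force a fourth mask was already noted in \cite{BCM}. The new statement is that four masks make the convex relaxation exact.

\begin{remark}\label{rem:sign}
The opposite signs in \eqref{eq:masks} are essential.
On a diagonal matrix $H$, the mask $p_m$ measures only $\sum_t|p_m[t]|^2H_{tt}$.
Suppose that $N\ge3$ and that the vectors $|p_m|^2$ span at most two dimensions.
Then the null space of $\cA_p$ contains a nonzero diagonal $H$ with at most three nonzero entries, and $H$ or $-H$ lies in $\cK_N$.
Hence two masks never have the first property of Lemma~\ref{lem:crit}, however finely their patterns are sampled.
Neither do the masks $1,\zeta^t,t,t\zeta^t$, which supply the data of \cite{Philipp}.
\end{remark}

\subsection{Recovery algorithm}

For exact data the matrix variable can be avoided.
In this subsection $R,J,I,K,B$ belong to $H=xx^*$. The zero signal is recognized from $R=0$, so let $x\ne0$.
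By \eqref{eq:pure} we have $K=(J^2+I^2)/R$, and therefore $J=B-\frac\varepsilon2SK$ is a fixed point equation for $J$.
Limiting the slope of the quadratic term makes it a contraction.

\begin{algo}
The four diffraction patterns of $x$ are given.
\begin{enumerate}
\item Compute $R$, $I$ and $B$ by Lemma~\ref{lem:data}.
\item Draw $w$ uniformly from $\uC$. For $0\le k<2N$ put $z_k=w\zeta^k$ and
\[
 h_k(y)=\frac{I(z_k)^2}{R(z_k)}+\max_{\mu\in\RN,\ |\mu|\le1/(2\varepsilon)}\big(2\mu y-\mu^2R(z_k)\big),\qquad y\in\RN.
\]
\item Starting from $J^{(0)}=B$, iterate
\[
 K^{(j)}_s=\frac1{2N}\sum_kh_k\big(J^{(j)}(z_k)\big)z_k^{-s}\quad(|s|<N),\qquad
 J^{(j+1)}=B-\tfrac\varepsilon2SK^{(j)}.
\]
\item Let $d$ be the largest index with $R_d\ne0$. Modulo $z^{d+1}$, compute the power series
\[
 \sum_{n=0}^d\gamma_nz^n=\frac{\sum_{s=-d}^0(J^{(j)}_s+\ii I_s)z^{s+d}}{\sum_{s=-d}^0R_sz^{s+d}},
 \qquad E(z)=\exp\Big(\sum_{n=1}^d\frac{\gamma_n}nz^n\Big).
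\]
Let $a$ be an integer in $[0,N-1-d]$ nearest to $\re\gamma_0$.
The output $x^{(j)}$ is the coefficient vector of $z^aE(z)$, scaled to have norm $\sqrt{R_0}$.
\end{enumerate}
\end{algo}

\begin{theorem}\label{thm:alg}
For every $x\ne0$ there is a constant $C_{x,\varepsilon}$ such that, with probability at least $1-4\varepsilon N^2\ge3/4$ over $w$,
\[
 \min_{\theta}\|x-\ee^{\ii\theta}x^{(j)}\|\le C_{x,\varepsilon}\,2^{-j}\qquad\text{for all }j\ge0.
\]
Steps 1, 2 and 4, and each iteration of Step 3, take $\mathcal O(N\log N)$ arithmetic operations.
\end{theorem}

\begin{proof}
Almost surely $R(z_k)>0$ for all $k$.
By Lemma~\ref{lem:pos} and Markov's inequality, the bounds $|\re\lambda(z_k)|\le1/(2\varepsilon)$ hold for all $2N$ indices, except with probability at most $4\varepsilon N^2$. Assume that they hold.

Since $J=R\re\lambda$, the maximum in $h_k(J(z_k))$ is attained at $\mu=\re\lambda(z_k)$.
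Hence $h_k(J(z_k))=K(z_k)$, and $J$ is a fixed point of Step 3.
Each $h_k$ is Lipschitz with constant $1/\varepsilon$.
The functions $z^s$, $|s|<N$, are orthonormal for the uniform measure on the points $z_k$.
Consequently Step 3 is Lipschitz on $(\cP,\|\cdot\|_{L^2})$ with constant $1/2$, and
\[
 \|J^{(j)}-J\|_{L^2}\le2^{-j}\|B-J\|_{L^2}.
\]

Write $P=z^{a_0}P_0$ with $P_0(0)\ne0$. Then $\deg P_0=d$ and $R_{-d}\ne0$, and \eqref{eq:pure} gives
\[
 \frac{z^d(J+\ii I)}{z^dR}=a_0+\frac{DP_0}{P_0},
\]
where numerator and denominator on the left are polynomials.
If Step 4 is applied to $J$ itself, it therefore finds $a=a_0$ and $E=P_0/P_0(0)$, and it returns $x$ up to a unimodular factor.
For inputs near $J$, the integer $a$ is constant and the output is a smooth function of the input.
This proves the error bound for large $j$. The finitely many remaining $j$ are covered by enlarging $C_{x,\varepsilon}$, since $\|x^{(j)}\|=\|x\|$.

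Steps 1 to 3 use fast Fourier transforms and pointwise operations.
Division and exponentiation of power series modulo $z^{d+1}$ take $\mathcal O(N\log N)$ operations \cite{Brent}.
\end{proof}

\section{Stability Analysis}
\label{sec:stab}

This section bounds the stability constant $\kappa$, which controls the reconstruction error under arbitrary bounded noise (Corollary~\ref{cor:sdp}).
From now on, $\varepsilon=1/(16N^2)$ in \eqref{eq:masks}.

Besides the four masks, we consider a second family.
Take the masks \eqref{eq:masks} in dimension $6$, and let $v_1,\dots,v_{24}\in\CN^{1\times6}$ be the rows of the four corresponding $6\times6$ matrices $F\diag(p_m)$.
Let $G$ be a $6\times N$ matrix with independent standard complex Gaussian entries. The $24$ masks are
\begin{equation}\label{eq:r}
 r_m=(v_mG)^{\mathrm T}\in\CN^N,\qquad m=1,\dots,24.
\end{equation}
For $0\le n<N$ put $G_n=G\diag(F_{n0},\dots,F_{n,N-1})$. Then
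\[
 \cA_r(H)[m,n]=v_m\,G_nHG_n^*\,v_m^*.
\]
If $H\in\cK_N$, then $G_nHG_n^*\in\cK_6$.
So Theorem~\ref{thm:main} and Lemma~\ref{lem:crit}, applied in dimension $6$, give
\begin{equation}\label{eq:local}
 \|G_nHG_n^*\|_\op\le C_0\|\cA_r(H)\|_\infty\qquad\text{for all }n\text{ and all }H\in\cK_N.
\end{equation}

A reduction to many problems of fixed dimension also underlies \cite{PYB,BCM}.
There, phases are passed between overlapping blocks.
We show instead that for every plane in $\CN^N$, a single one of the matrices $G_n$ is bounded below on that plane.

\subsection{Some preliminary results}

The first lemma is needed for the four masks.

\begin{lemma}\label{lem:wr}
If $x,q\in\CN^N$ are orthogonal, with polynomials $P$ and $Q$, then
\[
 \|P\,DQ-Q\,DP\|_{L^2}\ge C^{-N}\|x\|\,\|q\|.
\]
\end{lemma}

\begin{proof}
We may assume that $\|x\|=1$. Put $\Omega=P\,DQ-Q\,DP$ and write $P=c\prod_a(z-a)$.
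Expanding the product shows that $|c|\prod_a\max(1,|a|)\ge2^{-N}$.
For every $u\ge0$,
\[
 \int_1^2\log|\rho-u|\,\mathrm d\rho\ge\log\max(1,u)-4.
\]
Indeed, the integral is at least $-1-\log2$ for $u\le4$, and at least $\log(u/2)$ for $u>4$.
Summing over $u=|a|$, we find a radius $\rho\in[1,2]$ such that
\[
 |P(z)|\ge|c|\prod_a\big|\rho-|a|\big|\ge(2\ee^4)^{-N}\qquad\text{for }|z|=\rho.
\]
On this circle we also have $|P|\le2^N$ and $|\Omega|\le4^N\|\Omega\|_{L^2}$.
The angular derivative of $Q/P$ is $\ii\Omega/P^2$.
With $\gamma=Q(\rho)/P(\rho)$, integration along the circle gives $|Q-\gamma P|\le C^N\|\Omega\|_{L^2}$ there.
By Parseval's identity and $\rho\ge1$, the same bound holds for $\|q-\gamma x\|$, which is at least $\|q\|$.
\end{proof}

The remaining lemmas concern the masks \eqref{eq:r}.
The next one is the two-dimensional case of the known radial isotropic position (see \cite{Forster}), together with its degenerate alternative.

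\begin{lemma}\label{lem:iso}
Let $z_0,\dots,z_{N-1}$ be unit vectors in a two-dimensional subspace $V\subseteq\CN^N$.
There are a matrix $U\in\CN^{N\times2}$ with $\|U\|=1$ and unit vectors $\mu_n\in\CN^2$ with $U\mu_n\in\CN z_n$, such that
\begin{equation}\label{eq:iso}
 \frac1N\sum_n|w\mu_n|^2\ge\frac12\|w\|^2
\end{equation}
for every row vector $w\in\CN^{1\times2}$ that vanishes in each position where $U$ has a zero column.
\end{lemma}

\begin{proof}
Suppose first that at least $N/2$ of the $z_n$ are multiples of one unit vector $u$.
Take $U=(u,0)$, with $\mu_n=(1,0)^{\mathrm T}$ for those $n$ and $\mu_n=(0,1)^{\mathrm T}$ for the others.

Otherwise identify $V$ isometrically with $\CN^2$.
Consider $\Phi(Z)=\sum_n\log(z_n^*Zz_n)$ for $Z\succ0$ with $\det Z=1$.
There is a $\gamma\in(0,1)$ such that, for any unit vector $b$, all $z_n$ with $|b^*z_n|<\gamma$ are parallel.
This holds because each of the finitely many nonparallel pairs is a basis.
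In particular, fewer than $N/2$ indices satisfy this inequality.

If $Z$ has the eigenvalues $\ee^{\pm s}$ with $s\ge0$, then $z_n^*Zz_n\ge\gamma^2\ee^s$ for more than half of the indices, and $z_n^*Zz_n\ge\ee^{-s}$ for the rest.
Thus $\Phi(Z)\ge s+2N\log\gamma$, and $\Phi$ has a minimizer $Z$.

Put $\mu_n=Z^{1/2}z_n/\|Z^{1/2}z_n\|$.
For traceless Hermitian $Y$, the derivative of $\Phi(Z^{1/2}\ee^{\tau Y}Z^{1/2})$ at $\tau=0$ is $\sum_n\mu_n^*Y\mu_n$, and it vanishes.
Hence $\sum_n\mu_n\mu_n^*=\frac N2\Id$.
Take for $U$ the map $Z^{-1/2}:\CN^2\to V$, scaled to have norm one.
\end{proof}

\begin{lemma}\label{lem:ball}
Let $T$ be a matrix with $\|T\|_\op\le1$ whose columns $T_t$ satisfy $\|T_t\|^2\ge\beta>0$.
Let $\Delta=\diag(d_t)$ with $d_t>0$, and let $g_1,\dots,g_L$ be independent standard complex Gaussian vectors.
Then for every $h>0$,
\[
 \Pr\Big(\sum_{l=1}^L\|T\Delta g_l\|^2\le h^2\Big)\le\ee\prod_t(h/d_t)^{2\beta L}.
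\]
\end{lemma}

\begin{proof}
Put $Z=h^{-2}T\Delta^2T^*$.
By Markov's inequality, the probability is at most
\[
 \ee\;\mathbb E\exp\Big(-h^{-2}\sum_l\|T\Delta g_l\|^2\Big)=\ee\,\det(\Id+Z)^{-L}.
\]
Let $(u_i)$ be an orthonormal eigenbasis of $Z$.
The $i$th eigenvalue is $\sum_t|u_i^*T_t|^2d_t^2/h^2$, and $\sum_t|u_i^*T_t|^2\le1$.
The function $\log(1+y)$ is concave and vanishes at $0$. Therefore
\[
 \log\det(\Id+Z)\ge\sum_{i,t}|u_i^*T_t|^2\log(1+d_t^2/h^2)\ge\beta\sum_t\log(1+d_t^2/h^2).
\]
The claim follows from $1+d_t^2/h^2\ge d_t^2/h^2$.
\end{proof}

We now come to the main step.
A net of all planes is too large for a union bound, because a nearly sparse plane involves only a few entries of $G$.
As is customary in the invertibility theory of random matrices \cite{RV}, we sort the candidates by the sizes of their coordinates.
Each plane is rounded to an integer matrix, at a scale where the randomness in its nonzero rows outweighs the number of choices for them.

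\begin{lemma}\label{lem:planes}
There are absolute constants $C$ and $N_0$ such that for $N\ge N_0$ the following holds with probability at least $1-1/N$.
We have $\|G\|\le N$, and for every two-dimensional subspace $V\subseteq\CN^N$ there is an index $n$ with
\[
 \|G_nz\|\ge\ee^{-C\log^2N}\|z\|\qquad\text{for all }z\in V.
\]
\end{lemma}

\begin{proof}
Assume $N\ge40$, and put
\[
 A=180,\qquad s_0=\log(4\ee\sqrt N),\qquad s_1=s_0+A\log N\cdot\log(AN\log N).
\]
We prove the statement with $\delta=\ee^{-s_1}$ in place of $\ee^{-C\log^2N}$.
Since $\mathbb E\,\ee^{\|G\|^2/2}=2^{6N}$, the event $\|G\|>N$ has probability at most $2^{6N}\ee^{-N^2/2}$.

\medskip\noindent\emph{Step 1: a countable family of events.}
For $W\in\mathbb Z[\ii]^{N\times2}$, let $W_t$ denote its rows and $k(W)$ the number of nonzero rows.
Let $\mathcal W$ be the set of all such $W\ne0$ with
\begin{equation}\label{eq:heavy}
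 \prod_{t:\,W_t\ne0}\|W_t\|\ge N^{Ak(W)}.
\end{equation}
Fix a $(1/N)$-net $\mathcal C$ in the unit sphere of $\CN^6$ with $|\mathcal C|\le(3N)^{12}\le N^{24}$.

For $c\in\mathcal C$ and $W\in\mathcal W$, define the row vectors $a_n=c^*G_nW\in\CN^{1\times2}$.
Let $\Pi_n$ be the identity on $\CN^2$ if $\|a_n\|\le N^3$, and the orthogonal projection onto the kernel of $a_n$ otherwise.
Let $\mathcal E(c,W)$ be the event that both
\begin{align}
 \|G_nW\Pi_n\|&\le2N^4&&\text{for all }n,\label{eq:E1}\\
 \frac1N\sum_n\|W_t\Pi_n\|^2&\ge\frac9{20}\|W_t\|^2&&\text{for all }t.\label{eq:E2}
\end{align}

\medskip\noindent\emph{Step 2: these events are unlikely.}
Fix $c$ and $W$.
The law of $G$ is invariant under unitary maps of $\CN^6$, so we may take $c$ to be the first coordinate vector.
Then all $\Pi_n$ depend only on the first row of $G$.
Condition on that row, and assume that \eqref{eq:E2} holds.

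Put $d_t=\|W_t\|$ and $\Sigma=\{t:d_t\ne0\}$. Define a linear map on $\CN^\Sigma$ by
\[
 T\xi=\Big(\frac1{\sqrt N}\sum_{t\in\Sigma}\xi_tF_{nt}\frac{W_t}{d_t}\Pi_n\Big)_{0\le n<N}.
\]
Without the projections $\Pi_n$ this map would be an isometry, because $F^*F=N\,\Id$. Hence $\|T\|_\op\le1$.
Since $|F_{nt}|=1$, condition \eqref{eq:E2} says that all columns of $T$ have squared norm at least $9/20$.

Let $g_2,\dots,g_6$ be the other rows of $G$, restricted to $\Sigma$, and let $\Delta=\diag(d_t)_{t\in\Sigma}$.
Condition \eqref{eq:E1} implies $\sum_{l=2}^6\|T\Delta g_l\|^2\le(2N^4)^2$.
Lemma~\ref{lem:ball} with $L=5$ and $\beta=9/20$, followed by \eqref{eq:heavy}, gives
\[
 \Pr\mathcal E(c,W)\le\ee\prod_{t\in\Sigma}\Big(\frac{2N^4}{d_t}\Big)^{9/2}
 \le\ee\prod_{t\in\Sigma}\Big(2^{9/2}N^{18-A/4}\,d_t^{-17/4}\Big).
\]
Here $18-A/4=-27$.
Each nonzero row ranges over $\mathbb Z^4\setminus\{0\}$, and $\sum_{w\in\mathbb Z^4\setminus\{0\}}\|w\|^{-17/4}$ is finite because $17/4>4$.
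Summing over all $c$ and all $W\ne0$, we obtain
\[
 \Pr\Big(\bigcup_{c,W}\mathcal E(c,W)\Big)\le\ee N^{24}\big((1+C_1N^{-27})^N-1\big)=\mathcal O(N^{-2}).
\]

It remains to prove a deterministic statement.
Suppose that $\|G\|\le N$, and that some plane $V$ contains unit vectors $z_n$ with $\|G_nz_n\|<\delta$ for every $n$.
We show that one of the events $\mathcal E(c,W)$ occurs.

\medskip\noindent\emph{Step 3: the choice of $W$.}
Take $U$ and $\mu_n$ from Lemma~\ref{lem:iso}, so that $\|G_nU\mu_n\|\le\delta$. Put
\[
 f(s)=\sum_t\log\max\big(1,\tfrac14\ee^s\|U_t\|\big),\qquad k(s)=\#\{t:\ee^s\|U_t\|>4\}.
\]
The function $f$ is continuous and piecewise linear, and $f'=k$ except at finitely many points.
Some row of $U$ has norm at least $N^{-1/2}$, so $f(s_0)\ge1$.

We claim that $f(s)\ge Ak(s)\log N$ for some $s\in[s_0,s_1]$.
Otherwise $(\log f)'\ge1/(A\log N)$ almost everywhere on this interval. This gives the contradiction
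\[
 AN\log N=\exp\frac{s_1-s_0}{A\log N}\le f(s_1)<Ak(s_1)\log N\le AN\log N.
\]

Fix such an $s$. If $\ee^s\|U_t\|>4$, let $W_t$ be a nearest point to $\ee^sU_t$ in $\mathbb Z[\ii]^2$. Otherwise let $W_t=0$.
In the first case $\|W_t-\ee^sU_t\|\le1$, and hence $\|W_t\|\ge\frac14\ee^s\|U_t\|$.
It follows that $k(W)=k(s)\ge1$ and that \eqref{eq:heavy} holds, so $W\in\mathcal W$.
A zero column of $U$ remains zero in $W$, so \eqref{eq:iso} applies to every row of $W$.
Finally, $\|W-\ee^sU\|\le4\sqrt N$ and $\|G_n\|=\|G\|\le N$ give
\begin{equation}\label{eq:null}
 \|G_nW\mu_n\|\le\ee^s\delta+4N^{3/2}\le N^2\qquad\text{for all }n.
\end{equation}

\medskip\noindent\emph{Step 4: the choice of $c$.}
Let $u_n\in\CN^6$ be a unit left singular vector of $G_nW$ for its largest singular value.
A uniformly distributed unit vector $c'\in\CN^6$ satisfies
\[
 \Pr\big(|c'^*u_n|<2/N\big)=1-(1-4/N^2)^5\le20/N^2.
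\]
So some $c'$ has $|c'^*u_n|\ge2/N$ for all $n$, and some $c\in\mathcal C$ has $|c^*u_n|\ge1/N$ for all $n$.
For this $c$,
\begin{equation}\label{eq:pivot}
 \|G_nW\|_\op\le N\|a_n\|\qquad\text{for all }n.
\end{equation}

If $\|a_n\|\le N^3$, then \eqref{eq:pivot} gives $\|G_nW\|\le\sqrt2N^4$, which implies \eqref{eq:E1}.
If $\|a_n\|>N^3$, then \eqref{eq:null} gives
\[
 \|\mu_n-\Pi_n\mu_n\|=\frac{|a_n\mu_n|}{\|a_n\|}\le\frac{N^2}{\|a_n\|}\le\frac1N.
\]
Together with \eqref{eq:null} and \eqref{eq:pivot}, this yields $\|G_nW\Pi_n\mu_n\|\le N^2+N^3$.
The projection $\Pi_n$ has rank one and $\|\Pi_n\mu_n\|\ge1/2$.
Hence $\|G_nW\Pi_n\|\le4N^3$, and \eqref{eq:E1} holds again.

In both cases $\|\mu_n-\Pi_n\mu_n\|\le1/N$. Therefore
\[
 \|W_t\Pi_n\|^2\ge|W_t\Pi_n\mu_n|^2\ge|W_t\mu_n|^2-\tfrac2N\|W_t\|^2.
\]
Averaging over $n$ and using \eqref{eq:iso} proves \eqref{eq:E2}, since $\frac12-\frac2N\ge\frac9{20}$.
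So $\mathcal E(c,W)$ occurs.

The total failure probability is thus at most $2^{6N}\ee^{-N^2/2}+\mathcal O(N^{-2})$, which is below $1/N$ for large $N$.
\end{proof}

\subsection{Bounds on the stability constant}

We begin with the explicit masks.

\begin{theorem}\label{thm:four}
The four masks \eqref{eq:masks} with $\varepsilon=1/(16N^2)$ satisfy
\[
 \frac{2^N}{32N}\le\kappa(p)\le C^N.
\]
\end{theorem}

\begin{proof}
Let $H$ be as in \eqref{eq:dec}, and put $\eta=\|\cA_p(H)\|_\infty$.
If $x=0$, then $\|H\|_\op\le\trace H=R_0\le\eta$. So let $x\ne0$.
Lemma~\ref{lem:data} and \eqref{eq:S} give
\[
 \|R\|_{L^\infty}+\|I\|_{L^\infty}+|K_0|\le N^C\eta,\qquad
 \|J\|_{L^\infty}\le\varepsilon N\|K\|_{L^1}+N^C\eta.
\]
Let $Z\subset\uC$ be the set of points within distance $1/(8N^2)$ of a zero of $P$.
Each zero contributes an arc of measure at most $1/(16N^2)$, so $Z$ has measure at most $1/(16N)$.
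By \eqref{eq:S}, $\int_Z|K|\le\frac18\|K\|_{L^1}$.
Outside $Z$ we have $|\lambda|\le8N^3$, and \eqref{eq:pos} gives $K_-\le2|J\re\lambda|+N^C\eta$ there. Hence
\[
 \|K\|_{L^1}=K_0+2\int_\uC K_-\le\big(\tfrac14+4\varepsilon N^2\big)\|K\|_{L^1}+N^C\eta
 =\tfrac12\|K\|_{L^1}+N^C\eta.
\]
It follows that all of $R,I,J,K$ are bounded by $N^C\eta$ on $\uC$.
Multiplying \eqref{eq:pos} by $|P|^2$ and integrating, we get
\[
 \sum_i\|P\,DQ_i-Q_i\,DP\|_{L^2}^2\le N^C\eta\,\|x\|^2.
\]
By Lemma~\ref{lem:wr}, $\sum_i\|q_i\|^2\le C^N\eta$.
Since $\|x\|^2=\sum_i\|q_i\|^2-R_0$, the upper bound follows.

For the lower bound, let $u$ and $v$ be the coefficient vectors of $((1+z)/2)^{N-1}$ and $((1-z)/2)^{N-1}$.
Put $H=uv^*+vu^*$, which lies in $\cK_N$.
Both vectors are real and have $\ell^1$ norm one, so $\|H\|_\op\ge\|u\|\,\|v\|\ge1/N$.
Every entry of $\cA_p(H)$ is bounded in modulus by
\[
 2(1+\varepsilon N)^2\max_{z\in\uC}\Big|\frac{1+z}2\cdot\frac{1-z}2\Big|^{N-2}\le32\cdot2^{-N}.\qedhere
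\]
\end{proof}

A bounded number of further masks removes the exponential growth.

\begin{theorem}\label{thm:24}
For $N\ge N_0$, the $24$ masks \eqref{eq:r} satisfy
\[
 \kappa(r)\le N^{C\log N}
\]
with probability at least $1-1/N$.
This remains true, with the same constants, if $F$ is replaced by any $N\times N$ matrix with unimodular entries and $F^*F=N\,\Id$, such as a multidimensional DFT.
\end{theorem}

\begin{proof}
Assume the event of Lemma~\ref{lem:planes}, and put $\delta=\ee^{-C\log^2N}$ with the constant from that lemma.
Let $H$ be as in \eqref{eq:dec}, where $q_1$ has the largest norm among the $q_i$, and put $\eta=\|\cA_r(H)\|_\infty$.
Choose a plane containing $x$ and $q_1$, and let $n$ be the index that the lemma provides for it.

Since $q_1\perp x$, the distance from $G_nq_1$ to $\CN\,G_nx$ is at least $\delta\|q_1\|$.
So there is a unit vector $u\perp G_nx$ with $|u^*G_nq_1|\ge\delta\|q_1\|$. By \eqref{eq:local},
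\[
 \delta^2\|q_1\|^2\le\sum_i|u^*G_nq_i|^2=u^*G_nHG_n^*u\le C_0\eta.
\]
Next, $xx^*=\sum_iq_iq_i^*-H$ and $\|\sum_iq_iq_i^*\|_\op=\|q_1\|^2$. Hence
\[
 \delta^2\|x\|^2\le\|G_nxx^*G_n^*\|_\op\le N^2\|q_1\|^2+C_0\eta.
\]
We conclude that $\|H\|_\op=\max(\|x\|^2,\|q_1\|^2)\le2C_0N^2\delta^{-4}\eta$.
Only the two stated properties of $F$ were used in Lemma~\ref{lem:planes}.
\end{proof}

\begin{remark}
Passive masks have entries of modulus at most one.
On the event above, $|r_m[t]|\le\|v_m\|\,\|G\|\le5N$.
Dividing the masks by $5N$ multiplies $\kappa(r)$ by $25N^2$, so Theorem~\ref{thm:24} also holds under this normalization.
\end{remark}

A bound independent of $N$ is impossible, as a pigeonhole argument shows.

\begin{theorem}\label{thm:low}
Any $M$ masks with entries of modulus at most one satisfy $\kappa(p)\ge N^{1/M}-1$.
\end{theorem}

\begin{proof}
Let $j$ be the largest integer with $j^M<N$, so that $j\ge N^{1/M}-1$.
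Divide $[0,1]^M$ into $j^M$ cubes of side $1/j$.
Two of the $N$ points $(|p_m[t]|^2)_{m=1}^M$, say those with indices $t\ne u$, lie in the same cube.
Let $e_t,e_u$ be the corresponding coordinate vectors.
Then $H=e_te_t^*-e_ue_u^*$ has $\|H\|_\op=1$ and $\|\cA_p(H)\|_\infty\le1/j$.
\end{proof}

The proof compares two actual signals, so this obstruction applies to every recovery method.

\section{Signal Recovery via SDP}
\label{sec:sdp}

Suppose that $b=\cA_p(xx^*)+\nu$ is observed, where the noise $\nu$ is arbitrary subject to $\|\nu\|_\infty\le\eta$.
The PhaseLift program is
\begin{equation}\label{eq:sdp}
 \begin{array}{ll}
 \text{minimize}&\trace X\\
 \text{subject to}&\|\cA_p(X)-b\|_\infty\le\eta,\quad X\succeq0.
 \end{array}
\end{equation}
From a feasible $X$ one forms $\widetilde x=\sqrt{\lambda_{\max}}\,u$, where $u$ is a unit eigenvector for the largest eigenvalue $\lambda_{\max}$ of $X$.
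The following bounds hold at every feasible point, so the objective plays no role.

\begin{corollary}\label{cor:sdp}
Consider either the four masks \eqref{eq:masks}, with $\kappa=C^N$, or the $24$ masks \eqref{eq:r} on the event of Theorem~\ref{thm:24}, with $\kappa=N^{C\log N}$.
For every $x\in\CN^N$, every admissible noise vector and every feasible point $X$ of \eqref{eq:sdp},
\[
 \|X-xx^*\|_\op\le2\kappa\eta
 \qquad\text{and}\qquad
 \|x\|\,\min_\theta\|x-\ee^{\ii\theta}\widetilde x\|\le8\kappa\eta.
\]
In particular, for $\eta=0$ the feasible set is $\{xx^*\}$.
\end{corollary}

\begin{proof}
The matrix $X-xx^*$ lies in $\cK_N$, and its measurements are bounded by $2\eta$.
Theorems~\ref{thm:four} and~\ref{thm:24} give the first inequality.
Since $\widetilde x\widetilde x^*$ is a best approximation of $X$ of rank at most one, it follows that $\|\widetilde x\widetilde x^*-xx^*\|_\op\le4\kappa\eta$.

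Put $\sigma=\|x\|^2+\|\widetilde x\|^2$ and $\tau=2|x^*\widetilde x|$.
Then $\min_\theta\|x-\ee^{\ii\theta}\widetilde x\|^2=\sigma-\tau$, and
\[
 \|x\|^2(\sigma-\tau)\le\sigma^2-\tau^2\le2\|\widetilde x\widetilde x^*-xx^*\|^2\le4\|\widetilde x\widetilde x^*-xx^*\|_\op^2.
\]
This proves the second inequality.
\end{proof}

\section{Summary}

Four explicit masks make PhaseLift exact for every signal in $\CN^N$.
This removes the exceptional subspaces of \cite{PYB} within the same measurement setup, and four is the smallest possible number of masks for $N\ge9$.
For exact data, the signal can also be computed by a contraction whose steps are fast Fourier transforms.

The worst-case noise amplification of these four masks is exponential in $N$.
With $24$ masks, drawn once at random, it is at most $N^{\mathcal O(\log N)}$ for all signals, while no fixed number $M$ of masks does better than $N^{1/M}-1$.
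It remains open whether a fixed number of masks can achieve a polynomial bound, and whether the $24$ masks can be made explicit.

\begin{thebibliography}{99}

\bibitem{BCE} R.~Balan, P.~Casazza and D.~Edidin, \emph{On signal reconstruction without phase}, Appl. Comput. Harmon. Anal. 20 (2006).

\bibitem{BCM} A.~S.~Bandeira, Y.~Chen and D.~G.~Mixon, \emph{Phase retrieval from power spectra of masked signals}, Inf. Inference 3 (2014); arXiv:1303.4458.

\bibitem{BH} B.~G.~Bodmann and N.~Hammen, \emph{Stable phase retrieval with low-redundancy frames}, Adv. Comput. Math. 41 (2015).

\bibitem{Brent} R.~P.~Brent, \emph{Multiple-precision zero-finding methods and the complexity of elementary function evaluation}, in: Analytic Computational Complexity, Academic Press, 1976.

\bibitem{CESV} E.~J.~Cand\`es, Y.~C.~Eldar, T.~Strohmer and V.~Voroninski, \emph{Phase retrieval via matrix completion}, SIAM J. Imaging Sci. 6 (2013).

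\bibitem{CLS} E.~J.~Cand\`es, X.~Li and M.~Soltanolkotabi, \emph{Phase retrieval from coded diffraction patterns}, Appl. Comput. Harmon. Anal. 39 (2015); arXiv:1310.3240.

\bibitem{CSV} E.~J.~Cand\`es, T.~Strohmer and V.~Voroninski, \emph{PhaseLift: exact and stable signal recovery from magnitude measurements via convex programming}, Comm. Pure Appl. Math. 66 (2013).

\bibitem{Chen} J.~Chen, H.~Dawkins, Z.~Ji, N.~Johnston, D.~Kribs, F.~Shultz and B.~Zeng, \emph{Uniqueness of quantum states compatible with given measurement results}, Phys. Rev. A 88 (2013); arXiv:1212.3503.

\bibitem{CEHV} A.~Conca, D.~Edidin, M.~Hering and C.~Vinzant, \emph{An algebraic characterization of injectivity in phase retrieval}, Appl. Comput. Harmon. Anal. 38 (2015).

\bibitem{Forster} J.~Forster, \emph{A linear lower bound on the unbounded error probabilistic communication complexity}, J. Comput. System Sci. 65 (2002).

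\bibitem{GKK} D.~Gross, F.~Krahmer and R.~Kueng, \emph{Improved recovery guarantees for phase retrieval from coded diffraction patterns}, Appl. Comput. Harmon. Anal. 42 (2017).

\bibitem{HMW} T.~Heinosaari, L.~Mazzarella and M.~M.~Wolf, \emph{Quantum tomography under prior information}, Comm. Math. Phys. 318 (2013); arXiv:1109.5478.

\bibitem{HL} G.~Huang and S.~Li, \emph{PhaseLift for coded diffraction patterns: optimal sampling rate}, arXiv:2608.02450 (2026).

\bibitem{JEH} K.~Jaganathan, Y.~C.~Eldar and B.~Hassibi, \emph{Phase retrieval with masks using convex optimization}, Proc. IEEE Int. Symp. Inf. Theory, 2015.

\bibitem{JR} P.~Jaming and M.~Rathmair, \emph{Uniqueness of phase retrieval from three measurements}, arXiv:2205.08753 (2022).

\bibitem{Kech} M.~Kech, \emph{Explicit frames for deterministic phase retrieval via PhaseLift}, Appl. Comput. Harmon. Anal. 45 (2018); arXiv:1508.00522.

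\bibitem{LS} E.~H.~Lieb and R.~Schrader, \emph{Current densities in density-functional theory}, Phys. Rev. A 88 (2013).

\bibitem{Philipp} F.~Philipp, \emph{Phase retrieval from $4N-4$ measurements}, arXiv:1403.4769 (2014).

\bibitem{PYB} V.~Pohl, F.~Yang and H.~Boche, \emph{Phase retrieval from low-rate samples}, Sampl. Theory Signal Image Process. 14 (2015); arXiv:1311.7045.

\bibitem{RV} M.~Rudelson and R.~Vershynin, \emph{The Littlewood--Offord problem and invertibility of random matrices}, Adv. Math. 218 (2008).

\bibitem{WX} Y.~Wang and Z.~Xu, \emph{Generalized phase retrieval: measurement number, matrix recovery and beyond}, Appl. Comput. Harmon. Anal. 47 (2019); arXiv:1605.08034.

\end{thebibliography}

\end{document}
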